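# Stochastic Adjoint Gradients from Fubini's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic adjoint method of Li, Wong, Chen and Duvenaud obtains the gradient of a loss by solving a stochastic differential equation backwards from the end state of the forward solve. That state depends on the whole noise path, and existing justifications therefore pass through the theory of inverse stochastic flows or through rough paths. We give a short proof that needs neither. The right-endpoint Riemann sums of the forward solution are the Itô sums of the backward equation. Because diffeomorphisms preserve null sets, Fubini's theorem transfers their convergence from starting points to end points. The argument covers every dimension, general noise, and time-dependent coefficients of linear growth. Convergence of numerical gradients follows in a few lines.

## 1 Introduction

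To differentiate a loss through an ordinary differential equation, one solves a linear adjoint equation backwards along the trajectory. Li et al. [11, Theorem 3.2] showed that the same recipe works for a Stratonovich stochastic differential equation (SDE). Let $\mathsf G$ be the solution map of the forward SDE, and let $\mathsf F$ be that of the backward system for the state and its adjoint. Their theorem states that, almost surely,

$$\frac{\partial}{\partial z}\mathcal L(\mathsf G(z,W))=\mathsf F(\mathsf G(z,W),W).$$

The difficulty lies in the composition on the right. Itô calculus constructs $\mathsf F(y,W)$ for each deterministic $y$, whereas the algorithm inserts $y=\mathsf G(z,W)$, which depends on all of the noise. Table 1 lists the tools that have been used for this step.

| Proof | Treatment of the random end state |
|---|---|
| Li et al. [11] | Kunita's inverse flow theorem, cited, then differentiation of the backward flow |
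| Direct proof of the inverse flow equation [17] | Moment bounds in the starting point for Itô sums and covariation sums, uniform over partitions |
| Rough paths [3, 7] | The Brownian rough path, the universal limit theorem, and identification with the Stratonovich solution |
| This paper | Fubini's theorem and preservation of null sets |

*Table 1: Routes to the adjoint identity.*

We observe that the step requires no estimate. It is enough to verify the backward equation for *almost every* end point, since continuity supplies the others. For a fixed noise path, "almost every end point" and "almost every starting point" mean the same thing. At a fixed starting point, ordinary forward Itô calculus applies.

Section 2 records two classical facts about the forward equation, and Section 3 deduces the theorem. The appendix proves both facts, so no result about stochastic flows is assumed. Everything we import is stated in Appendix A.1.

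## 2 Background: Forward and Backward Equations

### 2.1 Stochastic Differential Equations

Let $W=(W^1,\dots,W^m)$ be the coordinate process on Wiener space over $[0,T]$. Every random variable is thus a function of $W$, and we usually omit this argument. Let $\mathcal F_{s,t}$ be the completed $\sigma$-algebra generated by the increments of $W$ in $[s,t]$.

Write $V_0=b$ for the drift, $V_i=\sigma_i$ for the diffusion fields, and $W^0_t=t$. Unmarked sums over $i$ run from $0$ to $m$. The forward equation in $\mathbb R^d$ is

$$dZ_t=\sum_i V_i(Z_t,t)\circ dW^i_t,\qquad Z_0=z. \tag{1}$$

**Assumption.** The $V_i$ and their state derivatives up to order three are jointly continuous, and each $\nabla V_i$ is bounded. The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is $C^1$.

This includes the class $C_b^{\infty,1}$ used in [11], and it allows the $V_i$ themselves to be unbounded. Gradients are row vectors.

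As usual, a Stratonovich equation $dU=\sum_i f_i(U,t)\circ dW^i$ is read in its Itô form

$$dU_t=\sum_i f_i(U_t,t)\,dW^i_t+\tfrac12c(U_t,t)\,dt,\qquad c=\sum_{i\ge1}(\nabla f_i)f_i. \tag{2}$$

### 2.2 Backward Equations and Right-Endpoint Sums

A continuous process $H$ is *backward adapted* if each $H_s$ is $\mathcal F_{s,T}$-measurable. Its backward Itô integral against $\check W_t=W_t-W_T$ is an ordinary Itô integral in reversed time. For $t_j=s+j(T-s)/n$ and $\Delta_jW=W_{t_j}-W_{t_{j-1}}$, it is given by

$$\int_s^T H_r\,d\check W^i_r=\lim_{n\to\infty}\sum_{j=1}^nH_{t_j}\,\Delta_jW^i\quad\text{in probability}. \tag{3}$$

A continuous backward adapted process $U$ solves the backward Stratonovich equation $U_s=U_T-\sum_i\int_s^Tf_i(U_r,r)\circ d\check W^i_r$ when it satisfies the Itô form

$$U_T-U_s-\sum_i\int_s^Tf_i(U_r,r)\,d\check W^i_r+\frac12\int_s^Tc(U_r,r)\,dr=0,\qquad 0\le s\le T. \tag{4}$$

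Replacing the backward integrals by the sums in (3) gives a *residual*, which makes sense for any continuous path, adapted or not:

$$R_n^s(U)=U_T-U_s-\sum_i\sum_{j=1}^nf_i(U_{t_j},t_j)\,\Delta_jW^i+\frac12\int_s^Tc(U_r,r)\,dr. \tag{5}$$

This residual also vanishes in the limit for solutions of the forward equation.

**Lemma 2.1 (Right-endpoint sums).** *Let $f_i$ and $\nabla f_i$ be jointly continuous. If $U$ solves (2), then $R_n^s(U)\to0$ in probability for every $s$.*

The reason is that moving from left to right endpoints adds the covariation $\int_s^T c\,dr$ to the sums. Appendix A.2 gives the computation.

### 2.3 The Forward Flow

Let $\Phi_{s,t}(z)$ be the solution of (1) started from $z$ at time $s$, so that $Z_t=\Phi_{0,t}$. From now on, $f_i$ denotes the *augmented field*

$$f_i\big((x,a),t\big)=\big(V_i(x,t),\,-a\nabla V_i(x,t)\big), \tag{6}$$

where $a$ is either a row vector or a $d\times d$ matrix.

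**Lemma 2.2 (Forward flow).** *Suppose that the $V_i$ vanish outside a fixed ball. For each fixed $s$ there is a version of $\Phi_{s,\cdot}$ with the following properties.*

*(a) Almost surely, $\Phi_{s,t}(z)$ and $\nabla\Phi_{s,t}(z)$ are continuous in $(t,z)$, and every $\Phi_{s,t}$ is a $C^1$ diffeomorphism of $\mathbb R^d$.*

*(b) The map $\Phi_{s,T}$ and its inverse are $\mathcal F_{s,T}$-measurable, and $Z_T=\Phi_{s,T}\circ Z_s$ almost surely.*

*(c) Let $K_t(z)=[\nabla Z_t(z)]^{-1}$. For each $z$, the pair $(Z(z),K(z))$ solves the forward equation (2) with the fields (6).*

Appendix A.3 derives this from one Gronwall estimate. The restriction on the support is removed by a cutoff in Appendix A.4.

## 3 Sensitivity via Fubini's Theorem

### 3.1 Exchanging Starting Points for End Points

The following lemma handles the random end state. It assumes no independence between $\mathsf G$ and $R_n$, and no regularity of $R_n$ in $z$.

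**Lemma 3.1 (Exchange).** *Let $R_n(z,\omega)$ be jointly measurable, with $R_n(z)\to0$ in probability for every $z\in\mathbb R^d$. Let $\mathsf G$ be a random $C^1$ diffeomorphism of $\mathbb R^d$. Then, along a deterministic subsequence,*

$$R_n(\mathsf G^{-1}(y))\to0\quad\text{almost surely, for Lebesgue-almost every }y.$$

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Dominated convergence gives $\int\mathbb E[1\wedge|R_n(z)|]\,\gamma(dz)\to0$, so a subsequence of $R_n$ tends to zero $\gamma\otimes P$-almost everywhere. By Fubini's theorem, for almost every $\omega$, the set of $z$ at which this subsequence fails to tend to zero is Lebesgue null. Its image under the $C^1$ map $\mathsf G(\cdot,\omega)$ is also null. That image is the set of $y$ at which $R_n(\mathsf G^{-1}(y))$ fails to tend to zero. A second application of Fubini's theorem finishes the proof. ∎

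### 3.2 The Adjoint Identity

Put $\mathsf G=Z_T$ and $A_{s,T}=\nabla(\mathcal L\circ\Phi_{s,T})$. The desired gradient is $A_{0,T}(z)$. For deterministic $y$, the adjoint system of [11] is

$$\begin{aligned}
Y_s&=y-\sum_i\int_s^TV_i(Y_r,r)\circ d\check W^i_r,\\
a_s&=\nabla\mathcal L(y)+\sum_i\int_s^Ta_r\nabla V_i(Y_r,r)\circ d\check W^i_r.
\end{aligned} \tag{7}$$

This is (4) for the fields (6). Both (1) and (7) have unique strong solutions on $[0,T]$. Indeed, the state equations have locally Lipschitz Itô coefficients of linear growth, and the equation for $a$ is linear once $Y$ is known.

The Itô map of (7) is $\mathsf F(y,W)=a_0$. For each $y$ it is defined up to a null set, so evaluating it at a random point requires a choice of version. We take the version that is continuous in $y$, as the flow construction in [11] does. It is unique, since any two versions agree almost surely at all rational points.

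**Theorem 3.2 (Stochastic adjoint; [11, Theorem 3.2]).** *There are random open sets $D,\check D\subset\mathbb R^d$, each containing any given point almost surely, and versions of $\mathsf G$ and $\mathsf F$ for which the following holds almost surely. The map $\mathsf G:D\to\check D$ is a $C^1$ diffeomorphism, $\mathsf F$ is continuous on $\check D$, and*

$$A_{0,T}(z)=\mathsf F(\mathsf G(z,W),W)\qquad\text{for all }z\in D. \tag{8}$$

*In particular, the identity holds almost surely at every starting point. If (1) has a version continuous on $[0,T]\times\mathbb R^d$, as in the setting of [11], then $D=\mathbb R^d$. If the $\sigma_i$ and $\nabla^2\sigma_i$ are bounded, then $D=\check D=\mathbb R^d$.*

Equivalently, $\mathsf F$ equals the function $A_{0,T}\circ\mathsf G^{-1}$, which is denoted $\check A_{0,T}$ in [11].

*Proof.* Suppose first that the $V_i$ vanish outside a ball, and take $D=\check D=\mathbb R^d$. Using only the forward flow, define

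$$X_s(z)=\big(Z_s(z),\,A_{0,T}(z)K_s(z)\big),\qquad \check X_s(y)=X_s(\mathsf G^{-1}(y)).$$

The field $\check X$ is continuous in $(s,y)$, and

$$\check X_T(y)=(y,\nabla\mathcal L(y)),\qquad \check X_0(\mathsf G(z))=(z,A_{0,T}(z)).$$

It therefore suffices to show that $\check X(y)$ solves (4) for every $y$. The second component of $\check X_0$ is then the continuous version of $\mathsf F$, and (8) follows.

*Step 1: $\check X(y)$ is backward adapted.* Since $\mathsf G=\Phi_{s,T}\circ Z_s$, the chain rule gives $A_{0,T}(z)K_s(z)=A_{s,T}(Z_s(z))$. Hence

$$\check X_s(y)=(x,A_{s,T}(x))\quad\text{with}\quad x=\Phi_{s,T}^{-1}(y),$$

which is $\mathcal F_{s,T}$-measurable.

*Step 2: the residual vanishes at each starting point.* Fix $s$. By Lemmas 2.1 and 2.2(c), $R_n^s(Z(z),K(z))\to0$ in probability for every $z$. The fields (6) and their correction $c$ all have the form $(v(x,t),\,a\,w(x,t))$. Multiplying $K(z)$ on the left by the time-independent row vector $A_{0,T}(z)$ therefore just multiplies the second component of (5) by that vector. This is a pathwise identity, so the randomness of the vector is harmless. Thus $R_n^s(X(z))\to0$ in probability for every $z$.

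*Step 3: the residual vanishes at each end point.* Let $\rho_s(y)$ be the left side of (4) for $U=\check X(y)$. By Step 1 and (3), it is well defined, and $R_n^s(\check X(y))\to\rho_s(y)$ in probability. Lemma 3.1, applied to $R_n^s(X(z))$, now shows that $\rho_s(y)=0$ almost surely for almost every $y$, and hence for a dense set of $y$.

As $y'\to y$, the path $\check X(y')$ converges uniformly to $\check X(y)$ almost surely. So do the integrands in (4), and therefore $\rho_s(y')\to\rho_s(y)$ in probability. It follows that $\rho_s(y)=0$ almost surely for every $y$. Taking rational $s$ and using continuity in $s$ proves (4).

The general case follows by cutting off the fields, as detailed in Appendix A.4. ∎

### 3.3 Numerical Approximation

Let $\mathsf G_h$ and $\mathsf F_h$ be numerical solvers with step size $h$. The convergence theorem of [11] needs only the continuity of $\mathsf F$, and no bound on its gradient.

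**Theorem 3.3 ([11, Theorem 3.3]).** *Fix $z$. Suppose that, in probability as $h\to0$, we have $\mathsf G_h(z)\to\mathsf G(z)$ and*

$$e_h(M):=\sup_{y\in\check D,\ |y|\le M}|\mathsf F_h(y)-\mathsf F(y)|\to0\qquad\text{for every }M>0.$$

*Then $\mathsf F_h(\mathsf G_h(z))\to A_{0,T}(z)$ in probability.*

*Proof.* Every sequence $h\to0$ has a subsequence along which the assumed limits hold almost surely, for all integers $M$ at once. Fix such an outcome, with $z\in D$, and an integer $M>|\mathsf G(z)|$. Eventually $\mathsf G_h(z)$ lies in $\check D$ and has norm at most $M$. Then (8) gives

$$|\mathsf F_h(\mathsf G_h(z))-A_{0,T}(z)|\le e_h(M)+|\mathsf F(\mathsf G_h(z))-\mathsf F(\mathsf G(z))|\to0.$$

Every sequence thus has an almost surely convergent subsequence with the required limit, which proves convergence in probability. ∎

## 4 Related Work

**Stochastic adjoints.** Theorems 3.2 and 3.3 are due to Li et al. [11]. They start from Kunita's theorem that the inverse flow solves the backward SDE [9, Theorem 3.7.1], differentiate that equation, and invert the resulting Jacobian. Here the backward equation is never differentiated. The inverse flow equation and the adjoint equation are obtained together, as the two components of (4).

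**Inverse flows.** The closest earlier argument is Kunita's derivation of the inverse flow equation [8, Chapter II, Theorem 6.1 and Lemma 6.2], recently extended to less regular coefficients by Yamazaki [17, Section 2.3]. We take from this line of work the idea of reading forward Riemann sums as backward ones. In [17], inserting the random point is justified by separate moment estimates for the stochastic integral, its Riemann sums and the covariation sums, together with a convergence lemma for random fields. Lemma 3.1 and the continuity argument in Step 3 replace all of these. Other classical treatments of stochastic flows use smooth approximations of the noise or generalized Itô formulas [1, 6].

The contents of Section 2 are classical. Differentiability in the starting point goes back to Blagoveshchenskii and Freidlin [2]. The equation for the inverse Jacobian, the use of topology to obtain bijectivity, and localization by cutoffs are standard in the theory of flows [6, 8].

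**Rough paths.** Kidger [7, Appendix C.3] and Cass and Salvi [3, Theorem 3.3.8] derive the adjoint equation by passing to the limit from drivers of bounded variation. Hu and Leok [5] obtain it from a rough variational principle. The recent primer [10] also refers to rough path theory for a rigorous treatment. These proofs are short once that theory is in place, and they cover drivers other than Brownian motion, which ours does not.

**Substitution formulas.** General rules for inserting an anticipating variable into a stochastic integral appear in [13, Appendix] and [16, Section 3.6]. They allow an arbitrary random point and require regularity in the parameter. Preservation of null sets is a familiar way to define compositions with a flow, as discussed in the introduction of [17]. To our knowledge, it has not previously been used in place of a substitution formula to prove the adjoint identity.

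## 5 Discussion

The only moment estimates in the proof are those that construct the forward flow and its derivative, which are needed to define the gradient in the first place. Time reversal then costs the chain rule and two applications of Fubini's theorem.

We used no time derivative of the coefficients. In the proof of (8), boundedness of $\nabla V_i$ served only to exclude explosion from deterministic points. Parameter gradients are therefore covered by appending the parameters to the state, whenever the fields are $C^3$ in state and parameters. Whether an SDE with unbounded coefficients has a global flow is a separate question [12], and the identity at a given starting point does not depend on its answer.

## A Appendix

### A.1 Standard Facts

Besides Itô's product rule and the inequalities of Burkholder–Davis–Gundy and Gronwall, we use four textbook facts. For the first three, see [14, 15].

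1. **Existence and uniqueness.** An Itô equation with continuous coefficients, locally Lipschitz in the state uniformly in time, has a unique strong solution up to explosion. There is no explosion under linear growth, or for a linear equation with continuous adapted coefficients. If two such equations have the same coefficients on an open set, their solutions from a common point agree until they leave it.

2. **Limits of integrals and sums.** Let $H$ be continuous and adapted. If adapted, piecewise continuous processes $H^n$ converge uniformly to $H$ almost surely, then $\int H^n\,dW^i\to\int H\,dW^i$ in probability. For continuous semimartingales $U,U'$, we have $\sum_jH_{t_{j-1}}\Delta_jU\,\Delta_jU'\to\int H\,d[U,U']$ in probability.

3. **Kolmogorov's criterion.** A random field $H$ on $\mathbb R^d$ with values in a separable Banach space has a continuous version if $\mathbb E\|H(x)-H(z)\|^p\le C|x-z|^p$ for some $p>d$.

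4. **Hadamard's theorem [4].** A proper $C^1$ map $\mathbb R^d\to\mathbb R^d$ with everywhere invertible Jacobian is a diffeomorphism. (It is a covering of a simply connected space.)

### A.2 Proof of Lemma 2.1

Each path of $U$ is continuous and bounded, and $\nabla f_i$ is uniformly continuous on compact sets. Hence

$$f_i(U_{t_j},t_j)=f_i(U_{t_{j-1}},t_j)+\nabla f_i(U_{t_{j-1}},t_{j-1})\,\Delta_jU+\varepsilon_j\,\Delta_jU,$$

where $\max_j|\varepsilon_j|\to0$ almost surely. Multiply by $\Delta_jW^i$, sum over $j$, and apply Fact 2 to the three terms.

- The first sum tends to $\int_s^Tf_i\,dW^i$.
- The second tends to $\int_s^T\nabla f_i\,d[U,W^i]$. This equals $\int_s^T(\nabla f_i)f_i\,dr$ for $i\ge1$, and zero for $i=0$.
- The third is bounded by $\max_j|\varepsilon_j|\sum_j(|\Delta_jU|^2+|\Delta_jW^i|^2)$, which tends to zero.

All limits are in probability. Consequently,

$$R_n^s(U)\to U_T-U_s-\sum_i\int_s^Tf_i\,dW^i-\frac12\int_s^Tc\,dr,$$

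which vanishes by (2). ∎

### A.3 Proof of Lemma 2.2

Set $g_0=V_0+\frac12\sum_{i\ge1}(\nabla V_i)V_i$, and $g_i=V_i$ for $i\ge1$. These fields have bounded first and second state derivatives, and $dZ=\sum_ig_i(Z,t)\,dW^i$. With $S_i=\nabla g_i(Z_t(z),t)$, define $J$ and $K$ by the linear equations

$$dJ=\sum_iS_iJ\,dW^i,\qquad dK=-\sum_iKS_i\,dW^i+\sum_{i\ge1}KS_i^2\,dt,\qquad J_0=K_0=I.$$

The product rule gives $d(KJ)=0$, so $K=J^{-1}$. Expanding $\nabla g_0$, we find that the drift of $K$ is

$$-K\nabla V_0+\frac12K\sum_{i\ge1}\big[(\nabla V_i)^2-\partial_{V_i}\nabla V_i\big],$$

where $\partial_{V_i}$ is the derivative in the direction $V_i$. This is the drift that (2) prescribes for the fields (6). Part (c) will therefore follow once we show that $J=\nabla Z$.

*Estimates.* For $p\ge2$, write $\|H\|_p=(\mathbb E\sup_t|H_t|^p)^{1/p}$. Suppose that $dH=\sum_ih_i\,dW^i$ on $[s,T]$, with $|h_i|\le C(|H|+\xi)$ for a nonnegative process $\xi$. Stop $H$ when it becomes large, apply the Burkholder–Davis–Gundy and Gronwall inequalities, and remove the stopping. This gives

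$$\|H\|_p\le C_p\big(\|H_s\|_{L^p}+\|\xi\|_p\big). \tag{9}$$

We apply (9), with $s=0$, to the following processes in order.

| $H$ | $\xi$ | Bound on $\lVert H\rVert_p$ |
|---|---|---|
| $Z(x)-Z(z)$ | $0$ | $C_p\lvert x-z\rvert$ |
| $(J,K)(z)$ | $0$ | $C_p$ |
| $(J,K)(x)-(J,K)(z)$ | $\lvert Z(x)-Z(z)\rvert\,\lvert(J,K)(z)\rvert$ | $C_p\lvert x-z\rvert$ |
| $Z(x)-Z(z)-J(z)(x-z)$ | $\lvert Z(x)-Z(z)\rvert^2$ | $C_p\lvert x-z\rvert^2$ |

The third row uses the boundedness and Lipschitz continuity of $\nabla g_i$, and the fourth uses Taylor's formula. In both, $\|\xi\|_p$ is bounded by the first two rows at exponent $2p$.

*Part (a).* By the first and third rows and Fact 3, $(Z,J,K)$ has a version continuous in $(t,z)$. Divide the segment from $z$ to $x$ into $n$ equal pieces and add the fourth bound over the pieces. The total error is at most $C_p|x-z|^2/n$, so in the limit

$$Z_t(x)-Z_t(z)=\int_0^1J_t\big(z+r(x-z)\big)(x-z)\,dr\qquad\text{for all }t,\text{ almost surely}.$$

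By continuity, this identity extends from rational points to all points on a single event of probability one. So do the identities $K_t(z)J_t(z)=I$ and, for $z$ outside the ball, $Z_t(z)=z$.

Thus $Z_t$ is $C^1$ with invertible Jacobian $J_t$. It is proper because it is the identity outside a ball. By Fact 4 it is a diffeomorphism. The same argument applies with any starting time $s$.

*Part (b).* The strong solution $\Phi_{s,T}(x)$ is $\mathcal F_{s,T}$-measurable. So is $\Phi_{s,T}^{-1}(y)$, since it belongs to a compact set $Q$ exactly when $\min_{x\in Q}|\Phi_{s,T}(x)-y|=0$. Being continuous in $y$, the inverse is also jointly measurable.

Fix $z$, and let $\eta_n$ be $Z_s(z)$ rounded to the grid $n^{-1}\mathbb Z^d$. This variable is $\mathcal F_{0,s}$-measurable and takes countably many values, so $\Phi_{s,\cdot}(\eta_n)$ solves the forward equation on $[s,T]$. By (9), $\|\Phi_{s,\cdot}(\eta_n)-Z(z)\|_2\le C/n$ on that interval. Letting $n\to\infty$ gives $\Phi_{s,T}(Z_s(z))=Z_T(z)$ almost surely. Continuity extends this from rational $z$ to all $z$ at once. ∎

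### A.4 Removing the Cutoff in Theorem 3.2

Multiply the $V_i$ by a smooth, compactly supported function equal to one on $B_N=\{|x|<N\}$. Mark the resulting objects with a superscript $N$. The theorem has been proved for them. Consider the open sets

$$D_N=\{z: Z^N_t(z)\in B_N\text{ for all }t\in[0,T]\}.$$

By Fact 1, almost surely $Z^{N'}(z)=Z^N(z)$ for all $N'>N$ and all rational $z\in D_N$. By continuity, the same holds throughout $D_N$. The sets $D_N$ therefore increase, and the fields $Z^N$ patch together to a field $Z$ on $D=\bigcup_ND_N$.

The map $\mathsf G=Z_T$ is a local $C^1$ diffeomorphism. It is injective, because any two points of $D$ lie in a common $D_N$. Put $\check D=\mathsf G(D)$ and $\mathsf F=\nabla(\mathcal L\circ\mathsf G)\circ\mathsf G^{-1}$, and extend $\mathsf G$ and $\mathsf F$ by zero off their domains. Then (8) holds, $\mathsf F$ is continuous on $\check D$, and $\mathsf F=\mathsf F^N$ on $\mathsf G(D_N)$. It remains to identify these maps with the solutions of (1) and (7).

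Fix $z$. On the event that the solution of (1) stays in $B_N$, it equals $Z^N(z)$ by Fact 1, so $z\in D_N$. These events exhaust the probability space. Hence $z\in D$ almost surely, and $Z(z)$ is the solution of (1).

Fix $y$. On the event that the state $Y$ in (7) stays in $B_N$, Fact 1 gives $(Y,a)=\check X^N(y)$. In particular, $Y=Z^N(z)$ for $z=(\mathsf G^N)^{-1}(y)$. Thus $z\in D_N$, $y\in\mathsf G(D_N)$, and $a_0=\mathsf F^N(y)=\mathsf F(y)$. These events also exhaust the probability space. Hence $y\in\check D$ almost surely, and $\mathsf F$ is a version of the Itô map.

Finally, suppose that (1) has a version $\tilde Z$ continuous on $[0,T]\times\mathbb R^d$. On the open set of $z$ for which $\tilde Z(z)$ stays in $B_N$, we have $\tilde Z=Z^N$ at rational points, and hence at all points. This set is therefore contained in $D_N$. Such sets cover $\mathbb R^d$, so $D=\mathbb R^d$. In the same way, a jointly continuous version of $Y$ gives $\check D=\mathbb R^d$.

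If the $\sigma_i$ and $\nabla^2\sigma_i$ are bounded, both state equations have globally Lipschitz Itô coefficients. The first row of the table in Appendix A.3 and Fact 3 then supply both continuous versions. ∎
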